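# Optimal bounds on the rates of statistical divergences and mutual information for jump processes

Claude

*Autonomous unpublished manuscript*

## Abstract

For two distributions that evolve by master equations, Karbowski bounded the rates of Tsallis, Rényi and Kullback-Leibler divergences using temporal Fisher information, activity, the second moment of the escape rate, and entropy production $\dot S$. Here the best bound implied by upper limits on these four observables is determined, for every differentiable f-divergence and every pair of positive distributions on a finite set, when the transition graph is unrestricted. It is the value of a convex program built on an exact formula for the least entropy production compatible with given limits on the escape rates. Without the second moment it reduces to a two-parameter formula, which can be asymptotically exact while all six earlier bounds diverge. For some rates, Fisher information can be removed altogether. If escape rates are at most $\Gamma$ and the reference distribution is fixed, Tsallis divergence of order $\alpha\ge1$ obeys $-\dot T_\alpha\le\dot S+\alpha\Gamma T_\alpha$. Under the same limit on escape rates, and with freely moving marginals, mutual information obeys $-\dot S-\Gamma I\le\dot I\le\dot S+\Gamma(\ln d-I)$, where $d$ is the size of the smaller alphabet. The lower bound is the best alphabet-independent one at all positive values of $\dot S$, $\Gamma$ and $I$.

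**Keywords:** rate of f-divergence, rate of mutual information, minimal entropy production, escape rates, speed limits.

## I. Introduction

Statistical divergences measure how well two probability distributions can be told apart. In a driven system they change in time, and their rates describe how quickly free energy is consumed, a prediction deteriorates, or correlations are lost. Computing such a rate requires the full dynamics, so it is useful to bound it by a few global observables.

Karbowski [1] obtained six such bounds, B1–B6. The first applies the Cauchy-Schwarz inequality with temporal Fisher information, as in the speed limits for observables [2,3]. The second uses a relative Fisher information, and the other four add activity, entropy production, or the second moment of the escape rate. All six contain a Fisher information. They also contain divergences of other orders, so in general they cannot be integrated in time.

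Several related results are known. Activity and entropy production give a sharp limit on the total variation speed [4–8]. Minimal entropy production has been found at fixed activity [7,8], at fixed symmetric parts of the rates [9], and at fixed Onsager coefficients [10]. For time-independent rates, Fisher information is limited by the accumulated entropy production or activity [11]. Other speed limits use the transition graph or the individual fluxes [7,8,12,13], and hence need more detailed knowledge than is assumed here.

The aim of this paper is to find the best bounds that global observables allow. We first compute the least entropy production compatible with a given velocity and given limits on the escape rates. This yields the optimal replacement for B1 and B3–B6. We then characterize optimal bounds without Fisher information, and give explicit ones for the decay of Tsallis, Rényi and Kullback-Leibler (KL) divergences from a fixed distribution. They lead to closed inequalities for mutual information and for the learning rate.

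## II. Preliminaries

### A. Statistical divergences and their rates

Throughout, $p$ and $q$ are strictly positive distributions on a finite set, $r_n=p_n/q_n$, and $\langle\cdot\rangle$ is the average over $p$. For a differentiable convex function $f$, let $D_f=\sum_nq_nf(r_n)$. The $\alpha$-coefficient and the Tsallis and Rényi divergences are

$$
C_\alpha=\langle r^{\alpha-1}\rangle,\qquad T_\alpha=\frac{C_\alpha-1}{\alpha-1},\qquad R_\alpha=\frac{\ln C_\alpha}{\alpha-1},\tag{1}
$$

with $T_1=R_1=D_{KL}=\langle\ln r\rangle$. Writing $V_p(g)=\sum_n\dot p_ng_n$, we have

$$
\frac{dD_f}{dt}=V_p(g)+V_q(\tilde g),\qquad g=f'(r),\quad \tilde g=f(r)-rf'(r).\tag{2}
$$

For $C_\alpha$ one takes $g=\alpha r^{\alpha-1}$ and $\tilde g=(1-\alpha)r^\alpha$. For $D_{KL}$ one may take $g=\ln r$ and $\tilde g=-r$. A superscript $(p)$, as in $\dot T_\alpha^{(p)}$, denotes the contribution of $\dot p$ alone. It is the whole rate when $q$ is fixed.

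### B. Kinematic and thermodynamic observables

Let $w_{nk}$ be the possibly time-dependent rate of jumps from $k$ to $n\ne k$, and let $K_{nk}=w_{nk}p_k$ be the flux. Then

$$
\dot p_n=\sum_k(K_{nk}-K_{kn}).\tag{3}
$$

The escape rate from state $n$ is $\bar w_n=\sum_{k\ne n}w_{kn}$, and $\Gamma>0$ denotes any upper limit on all $\bar w_n$. Temporal Fisher information, activity, and the second moment of the escape rate are

$$
I_F=\langle(\dot p/p)^2\rangle,\qquad A=\langle\bar w\rangle,\qquad W^2=\langle\bar w^2\rangle.\tag{4}
$$

The entropy production rate is

$$
\dot S=\sum_{n<k}(K_{nk}-K_{kn})\ln\frac{K_{nk}}{K_{kn}}.\tag{5}
$$

We assume $\dot S<\infty$. A pair of states then either carries no flux or carries positive flux in both directions, in which case we call it a link. The distribution $q$ has its own rates and observables.

A bound is called *optimal* if it equals the supremum of the rate over all systems compatible with the stated data. The transition graph is arbitrary and need not be connected.

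### C. Earlier bounds

Put $m_k=\langle|g-\langle g\rangle|^k\rangle$, and let $\Psi=4A$ for B3 and B5, and $\Psi=2\dot S$ for B4 and B6. Ref. [1] applies the following estimates to each term of Eq. (2):

$$
|V_p(g)|\le
\begin{cases}
(I_Fm_2)^{1/2} & \text{B1},\\
\big(I_F\sqrt{A\Psi}\,m_3\big)^{1/3} & \text{B3, B4},\\
\sqrt{\Psi/2}\,\big(\sqrt{I_F}+2W\big)^{1/2}m_4^{1/4} & \text{B5, B6}.
\end{cases}\tag{6}
$$

The moments are then expressed through, or bounded by, $\alpha$-coefficients. The bound B2 uses joint information about $\dot p$ and $\dot q$, which is not among our data. For fixed $q$ it is no better than B1.

The sharp total variation speed limit [5,6,8] is

$$
\tfrac12\sum_n|\dot p_n|\le J,\qquad\text{where}\quad 2J\,\mathrm{artanh}(J/A)=\dot S,\quad J\ge0.\tag{7}
$$

To see this, let $F_+$ and $F_-$ be the sums over links of the larger and the smaller flux. Then $F_++F_-=A$ and $\frac12\sum|\dot p_n|\le F_+-F_-$. The log-sum inequality gives $\dot S\ge(F_+-F_-)\ln(F_+/F_-)$, so $F_+-F_-\le J$. The function $J$ increases with $A$ and $\dot S$, and $2J\le\sqrt{A\Psi}$ for both values of $\Psi$.

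## III. Minimal entropy production at bounded escape rates

Suppose that $\bar w_n\le\rho_n$ for given numbers $\rho_n$. We complete the flux matrix with diagonal entries $K_{nn}=(\rho_n-\bar w_n)p_n$, which affect neither $\dot p$ nor $\dot S$. Its column and row sums are

$$
a_n=\sum_kK_{kn}=\rho_np_n,\qquad b_n=\sum_kK_{nk}=\rho_np_n+\dot p_n.\tag{8}
$$

For nonnegative vectors define $E_\gamma(a\|b)=\sum_n(a_n-\gamma b_n)_+$, where $z_+=\max(z,0)$. For $\xi\ge\eta>0$, direct integration gives

$$
(\xi-\eta)\ln\frac\xi\eta=\int_1^\infty\Big(\frac1\gamma+\frac1{\gamma^2}\Big)(\xi-\gamma\eta)_+\,d\gamma.\tag{9}
$$

Hence $\dot S$ is the integral of $\sum_{n,k}(K_{nk}-\gamma K_{kn})_+$ with the same weight. Moving the sum over $n$ inside the positive part bounds this double sum from below by $E_\gamma(a\|b)$. Moving the sum over $k$ inside bounds it by $E_\gamma(b\|a)$. Therefore

$$
\dot S\ge\sigma(a,b)\equiv\int_1^\infty\Big(\frac1\gamma+\frac1{\gamma^2}\Big)\max\{E_\gamma(a\|b),E_\gamma(b\|a)\}\,d\gamma.\tag{10}
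$$

Appendix A constructs one flux matrix that attains the maximum in the integrand for all $\gamma$ simultaneously. This proves our first result.

**Result 1.** *Let $a,b$ be nonnegative vectors with equal sums and $\sigma(a,b)<\infty$. Among all rates with $\dot p=b-a$ and $\bar w_n\le a_n/p_n$, the minimum of $\dot S$ equals $\sigma(a,b)$.*

The maximum in Eq. (10) is the symmetrization of a pair of distributions used in differential privacy [14]. To our knowledge, it has not previously been identified with minimal entropy production. Replacing the maximum by the average and using Eq. (9) gives the simpler estimate

$$
\dot S\ge\frac12\sum_n(b_n-a_n)\ln\frac{b_n}{a_n}.\tag{11}
$$

## IV. Optimal kinematic-thermodynamic bounds

### A. Bound via all four observables

By Result 1, a velocity is compatible with upper limits $I_F,A,W,\dot S$ exactly when it equals $b-a$ for some $a,b\ge0$ satisfying

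$$
\sum_na_n=\sum_nb_n\le A,\quad \sum_n\frac{a_n^2}{p_n}\le W^2,\quad\sum_n\frac{(b_n-a_n)^2}{p_n}\le I_F,\quad\sigma(a,b)\le\dot S.\tag{12}
$$

The function $\sigma$ is convex and, by Fatou's lemma, lower semicontinuous. Thus Eq. (12) defines a compact convex set. Let $B_p^*(g)$ be the maximum of $\sum_n(b_n-a_n)g_n$ over it. The rates of $p$ and $q$ can be chosen independently, which gives the following.

**Result 2.** *For any $f$, $p$, $q$, and any upper limits on the four observables of each distribution,*

$$
-B_p^*(-g)-B_q^*(-\tilde g)\le\frac{dD_f}{dt}\le B_p^*(g)+B_q^*(\tilde g),\tag{13}
$$

*and both limits are attained.*

In particular, Eq. (13) implies every valid bound that depends only on $p$, $q$ and these observables and is nondecreasing in the observables. This includes B1 and B3–B6.

### B. Explicit bound via Fisher information, activity and entropy production

When $W$ is unconstrained, the optimum has a simple form. Choose levels $g_-\le g_+$ and split $g$ into its clipping to $[g_-,g_+]$ and a remainder. Apply Eq. (7) to the first part and the Cauchy-Schwarz inequality to the second. This gives $|V_p(g)|\le B_p(g)$, where

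$$
B_p(g)=\min_{g_-\le g_+}\Big\{J(g_+-g_-)+\sqrt{I_F\big\langle(g-g_+)_+^2+(g_--g)_+^2\big\rangle}\Big\}.\tag{14}
$$

This is a K-functional of interpolation theory; see [15] for its use in probability. Appendix B shows that nothing is lost in the splitting.

**Result 3.** *For any $f$, $p$, $q$, and any positive upper limits on $I_F,A,\dot S$ for each distribution, the maximum of $|dD_f/dt|$ is $B_p(g)+B_q(\tilde g)$.*

The choice $g_-=g_+=\langle g\rangle$ reproduces B1. Taking the extreme values of $g$ as the levels reproduces the total variation bound $J(\max g-\min g)$. Hölder's inequality, applied to an optimal velocity, gives

$$
B_p(g)\le(2J)^{1-2/k}(I_Fm_k)^{1/k},\qquad k\ge2.\tag{15}
$$

The cases $k=3$ and $k=4$ imply B3, B4 and B5.

For nonconstant $g$, the only velocities that saturate B1 are $\dot p/p=\pm\sqrt{I_F/m_2}\,(g-\langle g\rangle)$. Hence Eq. (14) is strictly smaller than B1 exactly when these violate Eq. (7), that is, when $\sqrt{I_F}\,m_1>2J\sqrt{m_2}$.

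### C. Explicit bound via the second moment of the escape rate

Let $\Lambda(\xi,\eta)=\int_0^1\xi^{1-u}\eta^u\,du$ be the logarithmic mean, and take $\rho_n=\bar w_n$. Eq. (11) and the Cauchy-Schwarz inequality give

$$
V_p(g)^2\le2\dot S\sum_n\Lambda(a_n,b_n)(g_n-\langle g\rangle)^2\le2\dot S\,\big\langle\Lambda(\bar w,\bar w+|\dot p/p|)^2\big\rangle^{1/2}m_4^{1/2}.
$$

By the Minkowski and Hölder inequalities, applied to the integral defining $\Lambda$, the middle factor is at most $\Lambda(W,W+\sqrt{I_F})$. For $I_F>0$ we obtain

$$
|V_p(g)|\le\left[\frac{2\dot S\sqrt{I_F}}{\ln(1+\sqrt{I_F}/W)}\right]^{1/2}m_4^{1/4}.\tag{16}
$$

The bound B6 is the same expression with the arithmetic mean in place of $\Lambda$. So Eq. (16) is strictly smaller for nonconstant $g$, and its ratio to B6 tends to zero as $\sqrt{I_F}/W\to\infty$.

## V. Bounds without Fisher information

### A. Reduction to a single link

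Suppose now that we know $\dot S$ and finitely many averages $c_j=\langle\phi_j(r,\bar w)\rangle$, and that all escape rates lie in an interval $\mathcal W\subset(0,\infty)$. We include $\phi_0=1$ and $\phi_1=1/r$, so that $c_0=c_1=1$. The other averages may be $A$, $W^2$, or any $\alpha$-coefficients and f-divergences. For a function $g(r)$ and a vector $\kappa$, define

$$
\psi_\kappa(h)=\sup_{r>0,\;w\in\mathcal W}\Big[(h-1)g(r)-\frac{\kappa\cdot\phi(r,w)}{w}\Big].\tag{17}
$$

Call $(\kappa,\theta)$ admissible if

$$
\psi_\kappa(h)+h\,\psi_\kappa(1/h)\le\theta\,(h-1)\ln h\qquad\text{for all }h>0.\tag{18}
$$

Since $p_n=\sum_{k\ne n}K_{kn}/\bar w_n$, the quantity $V_p(g)-\kappa\cdot c$ is a sum over links. A link with fluxes $\xi$ and $\eta$ contributes at most $\xi\psi_\kappa(\eta/\xi)+\eta\psi_\kappa(\xi/\eta)$. Summing and using Eq. (18) yields

$$
V_p(g)\le\inf_{(\kappa,\theta)\ \text{admissible}}\big(\kappa\cdot c+\theta\dot S\big).\tag{19}
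$$

**Result 4.** *If $\dot S>0$ and $c$ is an interior point of the convex cone generated by the vectors $\phi(r,w)$, then Eq. (19) is optimal among systems of arbitrary finite size. An empty infimum is $+\infty$.*

The proof, in Appendix C, follows the duality method for moment problems [16]. A similar reduction to two states is known for static inequalities between divergences [17]. We now give explicit bounds in the main cases.

### B. Rates of Tsallis and Rényi divergences

Let $\alpha>1$ and $\beta=1/\alpha$. Write $T_\alpha=\sum_nq_nf_\alpha(r_n)$ with

$$
f_\alpha(r)=\frac{r^\alpha-1-\alpha(r-1)}{\alpha-1}\ge0.
$$

Consider a link with flux $\xi$ from $n$ to $k$ and $\eta$ from $k$ to $n$. Its contribution to $-\dot T_\alpha^{(p)}-\alpha\sum_n\bar w_nq_nf_\alpha(r_n)$ is

$$
\frac{\alpha}{\alpha-1}\Big[\alpha(\xi+\eta)-\Big(\eta r_n^{\alpha-1}+\frac{(\alpha-1)\xi}{r_n}\Big)-\Big(\xi r_k^{\alpha-1}+\frac{(\alpha-1)\eta}{r_k}\Big)\Big].
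$$

By the weighted arithmetic-geometric mean inequality, the last two parentheses are at least $\alpha\eta^\beta\xi^{1-\beta}$ and $\alpha\xi^\beta\eta^{1-\beta}$. The contribution is therefore at most

$$
\frac{(\xi^\beta-\eta^\beta)(\xi^{1-\beta}-\eta^{1-\beta})}{\beta(1-\beta)}=\int_\eta^\xi u^{\beta-1}du\int_\eta^\xi u^{-\beta}du\le(\xi-\eta)\ln\frac\xi\eta.
$$

The last step is Chebyshev's integral inequality for two decreasing functions; it is a case of the Stroock-Varopoulos inequality [18]. Summing over links, and including $\alpha=1$ by continuity, we get

$$
-\dot T_\alpha^{(p)}\le\dot S+\alpha\sum_n\bar w_nq_nf_\alpha(r_n)\le\dot S+\alpha\Gamma T_\alpha,\qquad\alpha\ge1.\tag{20}
$$

For $\alpha>1$ the dependence on $\dot S$ can be refined. Define $\ell\ge0$ and $Z$ by

$$
\ell\tanh\frac\ell2=\frac{\dot S}{\Gamma},\qquad Z=\frac{\cosh[(\frac12-\beta)\ell]}{\cosh(\ell/2)}.\tag{21}
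$$

Complete the flux matrix with $\rho_n=\Gamma$. Give each link the weight $(\xi+\eta)/\Gamma$ and the force $|\ln(\xi/\eta)|$, and give the diagonal the remaining weight and force zero. Then $\dot S/\Gamma$ and $\Gamma^{-1}\sum_{n,k}K_{nk}^\beta K_{kn}^{1-\beta}$ are the averages, over these forces, of the two functions of $\ell$ in Eq. (21). The second is a convex function of the first (Appendix D). The Jensen and Hölder inequalities give

$$
\Gamma Z\le\sum_{n,k}K_{nk}^\beta K_{kn}^{1-\beta}\le\Big(\sum_nb_nr_n^{\alpha-1}\Big)^\beta\Big(\sum_n\frac{a_n}{r_n}\Big)^{1-\beta}=\Big(\Gamma C_\alpha+\frac{\dot C_\alpha^{(p)}}{\alpha}\Big)^\beta\Gamma^{1-\beta}.
$$

Consequently,

$$
-\dot C_\alpha^{(p)}\le\alpha\Gamma(C_\alpha-Z^\alpha),\qquad-\dot R_\alpha^{(p)}\le\frac{\alpha\Gamma}{\alpha-1}\Big(1-Z^\alpha e^{-(\alpha-1)R_\alpha}\Big).\tag{22}
$$

The right-hand sides contain only $\dot S$, $\Gamma$ and the divergence itself. The extremal systems of Appendix D establish the following.

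**Result 5.** *For $\alpha=1$, the bound $-\dot D_{KL}^{(p)}\le\dot S+\Gamma D_{KL}$ is optimal at all positive values of $\dot S$, $\Gamma$ and $D_{KL}$. For $\alpha>1$ and $\dot S>0$, Eq. (22) is optimal whenever*

$$
C_\alpha\ge C^*\equiv Z^{\alpha-1}\frac{\cosh[(\frac32-\beta)\ell]}{\cosh(\ell/2)}.\tag{23}
$$

For $1<C_\alpha<C^*$, Eq. (22) remains valid, but we have the optimum only in the variational form (19).

### C. Two-sided bounds on the rate of Kullback-Leibler divergence

Apply the inequality $\eta z\le\eta\ln(\eta/\xi)-\eta+\xi e^z$ with $\eta=K_{nk}$, $\xi=K_{kn}$ and $z=z_n$. Summing over both orientations of every link gives

$$
V_p(z)\le\dot S+\langle\bar w\,(e^z-1-z)\rangle.\tag{24}
$$

This is a special case of the variational representation of entropy production in [13]. Take $z=\lambda\ln r-\ln C_{1+\lambda}$, so that $\langle e^z\rangle=1$. Since $e^z-1-z\ge0$, we obtain

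$$
\dot D_{KL}^{(p)}\le\frac{\dot S}{\lambda}+\Gamma(R_{1+\lambda}-D_{KL}),\qquad\lambda>0.\tag{25}
$$

Fisher information can also be removed without introducing $\Gamma$. Let $\zeta=\ln r-D_{KL}$ and

$$
M=\langle(2\cosh\zeta-2)^2\rangle=e^{-2D_{KL}}C_3-4e^{-D_{KL}}C_2+6-4e^{D_{KL}}+e^{2D_{KL}}C_{-1}.
$$

In this notation, the $p$-term of B6 in Eqs. (45)–(46) of [1] is $[\dot S(\sqrt{I_F}+2W)]^{1/2}M^{1/4}$. For $0<\lambda\le1$, comparison of power series gives

$$
e^{\pm\lambda\zeta}-1\mp\lambda\zeta\le\lambda^2(\cosh\zeta-1)+\lambda^3|\sinh\zeta-\zeta|\le\lambda^2(1+\lambda)(\cosh\zeta-1),
$$

where the last step is equivalent to $e^{-|\zeta|}\ge1-|\zeta|$. Put $U=W\sqrt M$. Eq. (24) and the Cauchy-Schwarz inequality now give $|\dot D_{KL}^{(p)}|\le\dot S/\lambda+\lambda(1+\lambda)U/2$. If $\dot SU=0$, the rate vanishes. Otherwise we choose $\lambda=\min\{1,\sqrt{2\dot S/U}\}$ and find

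$$
|\dot D_{KL}^{(p)}|\le\dot S+\sqrt{2\dot SW}\,M^{1/4}.\tag{26}
$$

Thus $I_F$ can be deleted from this term of B6 at the cost of adding $\dot S$. Neither coefficient in Eq. (26) can be lowered (Appendix D).

### D. Rates that entropy production and escape rates do not control

The restrictions in Eq. (20) are necessary. Fix $\alpha\ne1$ and take two states with

$$
p_2=e^{-L},\qquad r_2^{\alpha-1}=L^3,\qquad K_{21}=L^{-2},\qquad K_{12}=p_2.
$$

As $L\to\infty$, the escape rates stay at most 1, $\dot S\sim1/L$, and the coefficient of every fixed order tends to 1. Nevertheless $V_p(r^{\alpha-1})\sim L$ diverges. So on these systems $T_\alpha$ grows arbitrarily fast for $\alpha>1$, and decays arbitrarily fast for $0<\alpha<1$. The case $\alpha=0$, with $p$ and $q$ exchanged, shows that motion of $q$ can make $D_{KL}$ decay arbitrarily fast.

## VI. Comparison of the bounds: a system with rare states

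The gain from Eq. (14) can be arbitrarily large. Let $\epsilon\to0$, keep $q$ constant in time, and take

$$
p=(\tfrac12,\ \tfrac12-\epsilon-\epsilon^4,\ \epsilon,\ \epsilon^4),\qquad q=(\tfrac14,\ \tfrac34-\epsilon-\epsilon^5,\ \epsilon,\ \epsilon^5).
$$

With $\delta=\epsilon^{1/4}$, let the nonzero fluxes be $K_{12}=2$, $K_{21}=1$, $K_{32}=2\delta$ and $K_{23}=\delta$. Then

$$
A=3(1+\delta),\qquad\dot S=(1+\delta)\ln2,\qquad J=1+\delta,\qquad I_F\sim\epsilon^{-1/2}.
$$

For Pearson divergence $g=2r$, and the true rate $dC_2/dt$ tends to $8/3$.

The moments $m_k$ stay bounded away from zero, so all of B1–B6 diverge with $I_F$. The total variation bound diverges too, because $g_4=2/\epsilon$. In Eq. (14), the levels $g_-=2r_2$ and $g_+=4$ give

$$
B_p(g)\le(1+\delta)(4-2r_2)+2\epsilon\sqrt{I_F}\longrightarrow\tfrac83.
$$

The new bound is therefore asymptotically exact here. Table 1 lists the inequalities obtained so far.

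**Table 1.** Bounds on the rates of divergences.

| Eq. | Quantity | Data | Sharpness |
|---|---|---|---|
| (13) | $dD_f/dt$ | $p,q$; limits on $I_F,A,W,\dot S$ | optimal |
| (14) | $\pm dD_f/dt$ | $p,q$; limits on $I_F,A,\dot S$ | optimal |
| (16) | $\pm V_p(g)$ | as in B6 | below B6 |
| (20) | $-\dot T_\alpha^{(p)}$, $\alpha\ge1$ | $T_\alpha,\Gamma,\dot S$ | optimal for $\alpha=1$ |
| (22) | $-\dot C_\alpha^{(p)}$, $\alpha>1$ | $C_\alpha,\Gamma,\dot S$ | optimal for $C_\alpha\ge C^*$ |
| (26) | $\pm\dot D_{KL}^{(p)}$ | $M,W,\dot S$ | best coefficients |

## VII. Bounds on the rate of mutual information

Let $p=p_{xy}$ evolve by a master equation and let $q=p_xp_y$, so that $D_{KL}$ is the mutual information $I$. Although $q$ moves, its contribution to the rate vanishes, as is well known [19]:

$$
V_q(r)=\sum_{x,y}p_{xy}\Big(\frac{\dot p_x}{p_x}+\frac{\dot p_y}{p_y}\Big)=0.
$$

Hence $\dot I=V_p(\ln r)$, and the term for $q$ can be dropped from each mutual information bound of [1]. Eqs. (14) and (26) give

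$$
|\dot I|\le B_p(\ln r),\qquad|\dot I|\le\dot S+\sqrt{2\dot SW}\,M^{1/4}.\tag{27}
$$

The first bound is optimal for every joint distribution, if simultaneous jumps of both variables are allowed.

Let $d$ be the size of the smaller alphabet. Then $C_2=\sum_{x,y}p(y|x)p(x|y)\le d$, so $R_2\le\ln d$. We now use Eq. (20) with $\alpha=1$, Eq. (25) with $\lambda=1$, and the extremal systems of Appendix E.

**Result 6.** *If all escape rates of the joint system are at most $\Gamma$, then*

$$
-\dot S-\Gamma I\ \le\ \dot I\ \le\ \dot S+\Gamma(\ln d-I).\tag{28}
$$

*When the alphabet sizes are unrestricted, the lower bound is optimal at all positive $\dot S$, $\Gamma$ and $I$, even if only one variable jumps. For each $d\ge3$, equality in the upper bound is approached at $\dot S/\Gamma=\ln d-I=(1-2/d)\ln(d-1)$.*

These inequalities can be integrated. If the limit $\Gamma$ holds throughout $[0,\tau]$, the lower bound gives

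$$
I(\tau)\ge e^{-\Gamma\tau}I(0)-\int_0^\tau e^{-\Gamma(\tau-t)}\dot S(t)\,dt.\tag{29}
$$

Every nat of correlation lost beyond exponential decay at rate $\Gamma$ thus costs at least one nat of entropy production. We do not claim that Eq. (29) is optimal at finite $\tau$.

## VIII. Application to the learning rate in bipartite systems

In a bipartite system only one variable jumps at a time. Then $\dot I=\dot I_x+\dot I_y$ and $\dot S=\dot S_x+\dot S_y$, where the subscript indicates which variable jumps [19]. Let $\Gamma_x$ and $\Gamma_y$ bound the corresponding escape rates. Eq. (28) applies to each set of transitions separately. In a steady state $\dot I_y=-\dot I_x$, and so the learning rate obeys

$$
\dot I_y\le\min\big\{\dot S_x+\Gamma_xI,\ \ \dot S_y+\Gamma_y(\ln d-I)\big\}.\tag{30}
$$

The known bound [20] limits the learning rate by the entropy that the sensor delivers to its environment. Eq. (30) instead uses the information already stored and the capacity that remains. It holds with or without feedback.

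## IX. Conclusions

For master equations on a finite set with an unrestricted transition graph, Eq. (13) is the best bound on the rate of a divergence that upper limits on $I_F$, $A$, $W$ and $\dot S$ allow. Without $W$ it takes the explicit form (14). Fisher information is not needed for the rate of mutual information. With bounded escape rates, it is also not needed for the decay of Tsallis and Rényi divergences of order $\alpha\ge1$ from a fixed distribution. Optimal versions of these inequalities on a prescribed graph, or over a finite time, remain to be found.

## Appendix A: Rates that attain Eq. (10)

We use Blackwell's theorem for dichotomies [21]. Let $(\mu,\mu')$ and $(a,b)$ be pairs of nonnegative vectors on two finite sets, all four with the same sum. If $E_\gamma(\mu\|\mu')\ge E_\gamma(a\|b)$ for all $\gamma>0$, then some stochastic matrix $T$ satisfies $T\mu=a$ and $T\mu'=b$.

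Let $m=\sum_na_n$. For $\gamma\ge1$, let $E(\gamma)$ be the maximum in Eq. (10). It is convex, nonincreasing and piecewise linear with finitely many pieces. Since $\sigma<\infty$, it vanishes for large $\gamma$. Hence

$$
E(\gamma)=\sum_j(\xi_j-\gamma\eta_j)_+
$$

for finitely many pairs $\xi_j>\eta_j>0$.

The two functions in the maximum agree at $\gamma=1$. Comparing their right derivatives there gives

$$
\sum_j\eta_j=\min\Big\{\sum_{a_n>b_n}b_n,\ \sum_{b_n>a_n}a_n\Big\}.
$$

It follows that

$$
\sum_j(\xi_j+\eta_j)=E(1)+2\sum_j\eta_j\le\sum_{a_n>b_n}(a_n-b_n)+\sum_{a_n>b_n}b_n+\sum_{b_n>a_n}a_n\le m.
$$

We can therefore define a nonnegative vector $\mu$ of total mass $m$ by $\mu(j^+)=\xi_j$ and $\mu(j^-)=\eta_j$, with the remaining mass on an extra point $0$. Let $e\mapsto\bar e$ exchange $j^+$ with $j^-$ and fix $0$, and put $\mu'(e)=\mu(\bar e)$.

For $\gamma\ge1$ we have $E_\gamma(\mu\|\mu')=E_\gamma(\mu'\|\mu)=E(\gamma)$. The identity

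$$
E_\gamma(a\|b)=(1-\gamma)m+\gamma E_{1/\gamma}(b\|a),
$$

together with its analogue for $(\mu,\mu')$, extends Blackwell's condition to $\gamma<1$. With the resulting matrix $T$, set

$$
K_{nk}=\sum_e\mu(e)\,T(k|e)\,T(n|\bar e).
$$

Its column sums are $a$ and its row sums are $b$. The transposed entry $K_{kn}$ is the same expression with $\mu'$ in place of $\mu$. Therefore

$$
\sum_{n,k}(K_{nk}-\gamma K_{kn})_+\le\sum_e\big(\mu(e)-\gamma\mu'(e)\big)_+=E(\gamma),\qquad\gamma\ge1,
$$

and so $\dot S\le\sigma(a,b)$. The rates $w_{nk}=K_{nk}/p_k$ for $n\ne k$ have the required velocity and satisfy $\bar w_n\le a_n/p_n$.

## Appendix B: Rates that attain Eq. (14)

Let $\sum_nu_n=0$ and $0<j=\frac12\sum_n|u_n|\le J$. For each pair with $u_n>0>u_k$, put

$$
K_{nk}=\frac{u_n|u_k|}{j}\,\frac{A+J}{2J},\qquad K_{kn}=\frac{u_n|u_k|}{j}\,\frac{A-J}{2J}.
$$

These fluxes have velocity $u$, activity $jA/J\le A$, and entropy production $j\dot S/J\le\dot S$. In view of Eq. (7), the possible velocities form exactly the intersection of the sets

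$$
\Big\{u:\sum_nu_n=0,\ \sum_n|u_n|\le2J\Big\}\quad\text{and}\quad\Big\{u:\sum_nu_n^2/p_n\le I_F\Big\}.
$$

Both relative interiors contain zero. The support function of the intersection is then the infimal convolution of the two support functions, and the infimum is attained [22, Cor. 16.4.1]. Thus

$$
\max V_p(g)=\min_z\Big\{J(\max z-\min z)+\sqrt{I_F\langle(g-z)^2\rangle}\Big\}.
$$

Among vectors $z$ with values in $[g_-,g_+]$, the clipping of $g$ is closest to $g$. This gives Eq. (14).

## Appendix C: Optimality of Eq. (19)

Consider an isolated link with fluxes $\xi,\eta>0$, escape rates $w_1,w_2\in\mathcal W$, and ratios $r_1,r_2>0$. Give its states the unnormalized weights $p_1=\xi/w_1$, $p_2=\eta/w_2$ and $q_i=p_i/r_i$. Let $\mathcal C$ be the convex cone generated by the vectors $(c,\dot S,V_p(g))$ of such links. Every element of $\mathcal C$ with $c_0=c_1=1$ is realized by a normalized system of disjoint links.

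Let $\Phi(c,\dot S)$ be the supremum of the last coordinate in $\mathcal C$ when the others are fixed. It is concave and positively homogeneous. Links with $r_1=r_2$ and $w_1=w_2$ generate every nonzero $c$ in the cone of Result 4. Varying $\xi/\eta$ at fixed $\xi+\eta$ then produces every $\dot S\ge0$. The given data are therefore interior to the domain of $\Phi$.

If $\Phi$ is infinite there, so is the right-hand side of Eq. (19). Otherwise $\Phi$ has a supergradient $(\kappa,\theta)$ at that point [22, Thms. 7.2 and 23.4]. By homogeneity, $\Phi\le\kappa\cdot c+\theta\dot S$ everywhere, with equality at the given data.

Apply this inequality to one link with $\xi=1$ and $\eta=h$, and take the supremum over $r_1,r_2,w_1,w_2$. The outcome is Eq. (18). So $(\kappa,\theta)$ is admissible, and the infimum in Eq. (19) equals $\Phi$.

## Appendix D: Convexity and extremal systems for Sec. V

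**Convexity.** With $s=\ell\tanh(\ell/2)$, differentiation gives

$$
-\frac{dZ}{ds}=\frac{(1-\beta)\sinh(\beta\ell)+\beta\sinh[(1-\beta)\ell]}{\sinh\ell+\ell}.
$$

The ratio of the coefficients of $\ell^{2k+1}$ in the numerator and denominator is $\beta(1-\beta)$ for $k=0$. For $k\ge1$ it is $\beta(1-\beta)[\beta^{2k}+(1-\beta)^{2k}]$, so the ratios decrease with $k$. The quotient is an average of these ratios, with weights that shift to larger $k$ as $\ell$ grows. Hence it decreases, and $Z$ is convex in $s$.

**A preliminary remark on Result 5.** Set $\Gamma=1$. Two states with unit rates realize any positive values of $\dot S$ and $T_\alpha$: choose $p$ first and then $q$. Weighted disjoint unions show that the supremum of $-\dot T_\alpha^{(p)}$ is concave in $(T_\alpha,\dot S)$. It is finite by Eq. (20), and hence continuous on the open quadrant. It is therefore enough to approach the bound with systems whose data converge to the prescribed values.

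**The case $\alpha=1$.** Given $D,s>0$, take states $0,1,2$ with

$$
p_1=D/L,\quad q_1=p_1e^{-L},\qquad q_2=1/L,\quad p_2=q_2e^{-L},
$$

and put the remaining mass on state $0$. Let

$$
K_{01}=p_1,\qquad K_{10}=p_1/L,\qquad K_{20}=s/L,\qquad K_{02}=p_2.
$$

For large $L$ all escape rates are at most 1. As $L\to\infty$, we have $r_0\to1$, $D_{KL}\to D$, and

$$
\dot S=p_1(1-1/L)\ln L+(s/L-p_2)(L+\ln s)\to s,
$$

$$
-\dot D_{KL}^{(p)}=p_1(1-1/L)(L-\ln r_0)+(s/L-p_2)(L+\ln r_0)\to D+s.
$$

**The case $\alpha>1$.** Take two states with unit rates and

$$
p_{1,2}=\frac{e^{\pm\ell/2}}{2\cosh(\ell/2)},\qquad r_{1,2}=Ze^{\pm\beta\ell}.
$$

Then $q$ is normalized, $\dot S=\ell\tanh(\ell/2)$ and $C_\alpha=C^*$. Also $p_2r_1^{\alpha-1}+p_1r_2^{\alpha-1}=Z^\alpha$, so Eq. (22) is an equality.

To reach $C_\alpha=C^*+\Delta$ with $\Delta>0$, add a separate link with unit rates and

$$
p_3=\epsilon,\qquad p_4=\epsilon^2,\qquad r_3^{\alpha-1}=\Delta/\epsilon,\qquad r_4=1,
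$$

and renormalize $p$ and $q$. As $\epsilon\to0$, the masses and the entropy production of this link vanish. It adds $\Delta$ to $C_\alpha$ and $\alpha\Delta$ to $-\dot C_\alpha^{(p)}$, so equality persists in the limit.

**The coefficients in Eq. (26).** Take two states with $p_2=e^{-2L}/L$, $r_2=e^{-L}$, $K_{21}=1/L$ and $K_{12}=\sqrt{p_2}$. As $L\to\infty$, we have $M\to0$, while $W$, $\dot S$ and $|\dot D_{KL}^{(p)}|$ tend to 1. So the coefficient of $\dot S$ cannot be lowered.

Next take $p=(\frac12,\frac12)$, $\zeta=\pm\delta$, and fluxes $(1\pm\delta^2)/2$. As $\delta\to0$, both $|\dot D_{KL}^{(p)}|$ and $\sqrt{2\dot SW}M^{1/4}$ are asymptotic to $2\delta^3$, while $\dot S\sim2\delta^4$. So the second coefficient cannot be lowered either.

## Appendix E: Extremal systems for Eq. (28)

**Lower bound.** Start from the three-state system of Appendix D and perturb $q$ slightly to rational values $q_n=N_n/N$. Split state $n$ into $N_n$ cells of probability $p_n/N_n$. Let the flux from each cell of $k$ to each cell of $n$ be $K_{nk}/(N_nN_k)$. This preserves the escape rates and $\dot S$.

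Label the cells by the integers modulo $N$, and let $G$ be the current cell. Let $X$ be uniform, constant in time and independent of $G$, and put $Y=X+G$ modulo $N$. Both marginals are uniform, and $p_{xy}/(p_xp_y)=r_n$ whenever $y-x$ is a cell of $n$. Thus $I=D_{KL}$ and $\dot I=\dot D_{KL}^{(p)}$, and only $Y$ jumps. These systems approach the lower bound near any positive $(I,\dot S)$.

To pass to exact data, take two independent systems in which $X$ is constant, and an independent constant random index $j\in\{1,2\}$. The pair $X=(X_1,X_2)$, $Y=(j,Y_j)$ has the averaged values of $I$, $\dot S$ and $\dot I$. The attainable pairs $(I,\dot S)$ thus form a convex set that is dense in the open quadrant, and hence contains it. The supremum of $-\dot I$ is finite and concave there, so it is continuous and equals $\dot S+\Gamma I$.

**Upper bound.** Let $X=Y$, with $p_1=1-1/d$ and $p_k=1/[d(d-1)]$ for $k=2,\dots,d$. Let the two variables jump together, with rates $w_{k1}=\Gamma/(d-1)$ and $w_{1k}=\Gamma$. The total current out of state 1 is $\Gamma(1-2/d)$, each link has force $\ln(d-1)$, and $p_1/p_k=(d-1)^2$. Therefore

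$$
\dot S=\Gamma(\ln d-I)=\Gamma(1-2/d)\ln(d-1),\qquad\dot I=2\dot S.
$$

Giving the states with $x\ne y$ a vanishingly small probability and no transitions makes the joint distribution positive and preserves these values in the limit.
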